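# Mean-field theory of two-layer networks with trained output weights: optimal bounds and time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely stochastic gradient descent (SGD) on a two-layer network follows its mean-field limit when both layers are trained. Let $N$ be the width, $D$ the number of parameters per neuron, and $\varepsilon$ the step size. Mei, Misiakiewicz and Montanari bounded the error up to time $T$ by $e^{O(T^3)}(N^{-1/2}+\sqrt{D\varepsilon})$, up to logarithmic factors. For noisy SGD their bound is doubly exponential in $T$ and requires $N\gg D$.

We show that, under their assumptions, the worst-case error is
$$e^{\Theta(T^{5/2})}\big(N^{-1/2}+\sqrt{D\varepsilon}\big)$$
until it reaches order one. For smooth activations the optimal exponent is $T^2$. The upper bounds have no logarithmic factors and hold with or without injected noise and weight decay. In particular, the width needed by noisy SGD does not depend on the dimension. The lower bounds hold in the four parameters $T,N,D,\varepsilon$ simultaneously.

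## 1 Introduction

Mean-field theory replaces the training of a wide network by a deterministic equation. A conclusion drawn from that equation applies to an actual network only for as long as the two stay close. This paper determines how long that can be guaranteed.

We consider the network and risk
$$\hat f_N(x;\theta)=\frac1N\sum_{i=1}^N\sigma_\star(x;\theta_i),\qquad \sigma_\star(x;\theta_i)=a_i\,\sigma(x;w_i),\qquad R_N(\theta)=\mathbb E\{(y-\hat f_N(x;\theta))^2\},$$
where $\theta_i=(a_i,w_i)\in\mathbb R^D$ and $(y,x)\sim\mathbb P$. For a probability measure $\rho$ on $\mathbb R^D$, put
$$\hat f(x;\rho)=\int\sigma_\star(x;\theta)\rho(d\theta),\qquad R(\rho)=\mathbb E\{(y-\hat f(x;\rho))^2\}.$$
After $k$ steps of size $\varepsilon\xi(k\varepsilon)$, the empirical distribution of the neurons is approximately $\rho_{k\varepsilon}$, where
$$\partial_t\rho_t=2\xi(t)\nabla\cdot\big(\rho_t\nabla\Psi(\theta;\rho_t)\big),\qquad \Psi(\theta;\rho)=\mathbb E\{(\hat f(x;\rho)-y)\,\sigma_\star(x;\theta)\}.\tag{DD}$$

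Theorem 1(B) of [MMM19] makes this quantitative. With high probability,
$$\max_{k\le T/\varepsilon}|R_N(\theta^k)-R(\rho_{k\varepsilon})|\le Ke^{KT^3}\Big(\sqrt{(\log N)/N}+\sqrt{(D+\log N)\varepsilon}\Big).$$
This covers times up to order $(\log N)^{1/3}$. For noisy SGD, Theorem 2(B) of the same paper has the prefactor $\exp(e^{KT}\sqrt{\log N})$ and a term $\sqrt{D/N}$. It covers times of order $\log\log N$ at most, and it is not dimension-free. We improve both theorems.

**Optimal time dependence.** Under the same assumptions, $T^3$ can be replaced by $T^{5/2}$ and the logarithms can be removed. For smooth activations the exponent is $T^2$. The approximation therefore lasts until times of order $(\log N)^{2/5}$ and $(\log N)^{1/2}$, respectively.

**Noisy SGD.** The same bounds hold for noisy SGD with unbounded coefficients, uniformly down to zero temperature and zero regularization.

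**Matching lower bounds.** For all large $T$, all $N$, all $\varepsilon\le1$ and all $D\ge8$, we construct an instance that attains the bound up to constants, including the one in the exponent. The exponent $T^2$ is already attained by a network of the classical form $\sigma(wx)$ with scalar inputs.

The exponent $5/2$ has a simple origin. By time $T$ one coefficient can be of order $T$, while their root mean square is at most of order $T^{1/2}$. The curvature of $\Psi$ at a neuron is bounded by the product of these two quantities, and integration in time gives $T^{5/2}$. Our construction makes all these estimates tight at once.

Section 2 discusses earlier work. Section 3 contains the upper bounds and the scalar example, and Section 4 the general lower bound. All proofs are in the appendices.

## 2 Related work

The limit (DD) was introduced in [MMN18, RV18, SS20, CB18]. Quantitative versions usually rest on the coupling method of [Szn91]. Besides [MMM19], which is our starting point, see [DDFS20] for a continuous-time model of SGD and [ABM22] for an application to sparse targets.

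Longer times have been reached under additional hypotheses on the trajectory. The papers [CRBV20, GWB25, GB26] split the Hessian of the risk into a positive semidefinite interaction term and a term local to each neuron. In particular, [GB26] obtains time-uniform bounds when the square root of the excess risk is integrable in time. Our Lemma B.2 is a finite-difference form of this splitting. For smooth activations and noiseless dynamics, the exponent $T^2$ is what the splitting suggests when it is combined with the bound $|a_i|\le K(1+t)$ of [MMM19]. We assume no decay of the risk.

Time-uniform bounds are also known for mean-field Langevin dynamics with a confining potential [CRW22, N+25], and for SGD with a strong ridge penalty [GNS26]. They assume bounds on $\sigma_\star$ or its derivatives that fail for $a\,\sigma(x;w)$ with unbounded $a$, and they are not uniform as the regularization vanishes.

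On the negative side, [HN16] shows that mean-field limits of Vlasov type can fail at logarithmic times. For networks with fixed output weights, [WY26] finds the worst-case error for a prescribed decay of the loss. That paper uses the inputs $\pm1$, a group of neurons that creates a sampling imbalance, and a second group that amplifies it. Our scalar example has the same layout. The new element is an amplifying group of small mass with growing coefficients, which makes the amplification superexponential.

We borrow three further ideas.

- The pathwise estimate in Lemma B.3 adapts the worst-case analysis of least mean squares [CLW96].
- Stabilizing a diffusion by a feedback drift, and paying for the drift through Girsanov's theorem, is the generalized coupling method [BKS20, KS20]. We apply it only to the rare neurons with very large coefficients.
- The factor $\sqrt D$ in the lower bound uses Nemirovski's bump construction for the estimation of functionals [Nem00, KZ18].

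## 3 Optimal mean-field approximation

### 3.1 General results

Let $(y_k,x_k)_{k\ge0}$ be i.i.d. from $\mathbb P$, let $\theta_i^0$ be i.i.d. from $\rho_0$, and let $s_k=\varepsilon\xi(k\varepsilon)$. We study
$$\theta_i^{k+1}=(1-2\lambda s_k)\theta_i^k+2s_k\big(y_k-\hat f_N(x_k;\theta^k)\big)\nabla_\theta\sigma_\star(x_k;\theta_i^k)+\sqrt{2s_k\tau/D}\;g_i^k,\tag{SGD}$$
with independent $g_i^k\sim\mathsf N(0,I_D)$. Plain SGD is the case $\lambda=\tau=0$. The limit equation is
$$\partial_t\rho_t=2\xi(t)\nabla\cdot\big(\rho_t[\lambda\theta+\nabla\Psi(\theta;\rho_t)]\big)+\xi(t)\tau D^{-1}\Delta\rho_t.$$
Its diffusion coefficient is the one generated by (SGD) and used in the proofs of [MMM19]. The PDE displayed there carries an extra factor 2.

As in that paper, solutions are given by the *nonlinear dynamics*. With $\nu=\tau/D$ and a Brownian motion $W$, let
$$\bar\theta^t=\theta^0-\int_0^tb_s(\bar\theta^s)\,ds+\sqrt\nu\,W(t),\qquad b_t(\theta)=\lambda\theta+\nabla\Psi(\theta;\tilde\rho_t),\tag{ND}$$
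where $\theta^0\sim\rho_0$, $\tilde\rho_t$ is the law of $\bar\theta^t$, and $\int a^2d\tilde\rho_t$ is locally bounded. Then $\rho_t=\tilde\rho_{\int_0^t2\xi}$. Existence and uniqueness are discussed in [MMM19, Appendix F]. Our upper bound applies to any such solution.

Write $v(w)=-\mathbb E\{y\sigma(x;w)\}$ and $u(w,w')=\mathbb E\{\sigma(x;w)\sigma(x;w')\}$. The assumptions involve constants $K_i\ge1$.

- **A1.** $\xi>0$, and $\|\xi\|_\infty,\|\xi\|_{\rm Lip}\le K_1$.
- **A2.** $|\sigma|,|y|\le K_2$, and $\|\langle e,\nabla_w\sigma(x;w)\rangle\|_{\psi_2}\le K_2$ for all $w$ and all unit vectors $e$.
- **A3.** The gradients of $v$ and $u$, obtained by differentiating under the expectation, are bounded by $K_3$ and are $K_3$-Lipschitz.
- **A4.** $|a|\le K_4$ on the support of $\rho_0$.
- **A5.** $0\le\lambda,\tau\le K_5$, and $\lambda^4\int|w|^4d\rho_0\le K_5$.

A1–A4 are the assumptions of [MMM19, Theorem 1]. A5 is void for plain SGD and is weaker than the additional assumptions of [MMM19, Theorem 2]. We call the activation *smooth* if it also satisfies the following.

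- **A3⁺.** $\|\langle e,\nabla_w\sigma(\cdot;w)-\nabla_w\sigma(\cdot;w')\rangle\|_{L^2}\le K_3|w-w'|$ for all unit vectors $e$.

This holds for $\sigma(\langle w,x\rangle)$ when $\sigma''$ is bounded and $x$ is sub-Gaussian.

We speak of *general coefficients* when all parameters are updated. We speak of *fixed coefficients* when the $a_i$ are frozen, both in (SGD) and in (ND).

**Theorem 1.** *Assume A1–A5, and define $\gamma$ as follows.*

- *(A) For general coefficients, $\gamma=5/2$.*
- *(B) For general coefficients under A3⁺, $\gamma=2$.*
- *(C) For fixed coefficients, $\gamma=1$.*

*There is a constant $K$, depending only on $K_1,\dots,K_5$, with the following property. Let $T\ge1$, $z\ge0$ and*
$$\delta=\frac{1+z}{\sqrt N}+(\sqrt D+z)\sqrt\varepsilon .$$
*If $e^{KT^\gamma}\delta\le1$, then with probability at least $1-e^{-z^2}$,*
$$\max_{k\le T/\varepsilon}\Big\{\|\hat f_N(\cdot;\theta^k)-\hat f(\cdot;\rho_{k\varepsilon})\|_{L^2}+|R_N(\theta^k)-R(\rho_{k\varepsilon})|\Big\}\le e^{KT^\gamma}\delta .$$

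**Remark 3.1.** For noisy SGD with general coefficients, Theorem 1 removes both limitations noted in [MMM19, Remark 3.3]: the dependence of the width on $D$, and the restriction $T=o(\log\log N)$. It also gives the exact rate $N^{-1/2}$ at fixed $T$. Part (C) removes the logarithms from parts (A) of Theorems 1 and 2 there.

### 3.2 Example: a network with scalar inputs

Let $x$ be uniform on $\{-1,1\}$, let $y=1$, and take $\sigma_\star(x;a,w)=a\,\sigma(wx)$ with $w\in\mathbb R$. Here and in Section 4 we use plain SGD with $\xi\equiv1/2$, and we write $n=\lfloor T/\varepsilon\rfloor$.

**Theorem 2.** *There are constants $c,T_0>0$ and a bounded $C^\infty$ function $\sigma:\mathbb R\to\mathbb R$ with bounded derivatives such that the following holds. For all $T\ge T_0$, $N\ge1$ and $\varepsilon\le1$, there is a law $\rho_0$ on the three points $(a,w)=(1,3),(1,1),(-1,1)$ for which, with probability at least $1/4$,*
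$$|R_N(\theta^n)-R(\rho_{n\varepsilon})|\ge c\min\{1,\;e^{cT^2}N^{-1/2}\}.$$

An error of order one can thus appear at time $O(\sqrt{\log N})$, however small the step size. With frozen coefficients, Theorem 1(C) excludes this until times of order $\log N$.

## 4 Matching lower bounds

**Theorem 3.** *There are absolute constants $K_*,c,T_0>0$ such that the following holds. Let $\gamma\in\{5/2,2\}$, $T\ge T_0$, $N\ge1$, $D\ge8$ and $\varepsilon\le1$. There is an instance $(\sigma,\mathbb P,\rho_0)$ satisfying A1–A5 with all $K_i=K_*$, and also A3⁺ if $\gamma=2$, for which, with probability at least $1/4$,*
$$|R_N(\theta^n)-R(\rho_{n\varepsilon})|\ge c\min\Big\{1,\;e^{cT^\gamma}\big(N^{-1/2}+\sqrt{D\varepsilon}\big)\Big\}.$$

To combine Theorems 1 and 3, fix constants $K_i\ge K_*$. Let $\mathrm{Err}$ be the least number such that every admissible instance satisfies
$$\min\Big\{1,\max_{k\le n}|R_N(\theta^k)-R(\rho_{k\varepsilon})|\Big\}\le\mathrm{Err}$$
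with probability at least $4/5$. In the range of Theorem 3,
$$c\min\big\{1,e^{cT^\gamma}(N^{-1/2}+\sqrt{D\varepsilon})\big\}\le\mathrm{Err}\le\min\big\{1,e^{KT^\gamma}(N^{-1/2}+\sqrt{D\varepsilon})\big\}.$$
Here $\gamma=5/2$ under A1–A5, and $\gamma=2$ if A3⁺ is added.

**Remark 4.1.** The obstruction is statistical. The proof uses only that the trained network is computed from $N$ draws of $\rho_0$ and $n$ data points. No other algorithm with these inputs tracks (DD) better in the worst case.

**Remark 4.2.** The hard instances depend on $T,N,D,\varepsilon$ and have $\lambda=\tau=0$. We do not claim optimality for a given activation such as $\tanh$, or at a fixed positive temperature.

## Appendix A. Notations

- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$. We view $\sigma_\star(\theta)$ and $\hat f(\rho)$ as elements of $L^2(\mathbb P)$. Superscripts $a$ and $w$ denote the two components of a vector in $\mathbb R^D$.
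- We write $\Psi(\theta;\rho)=a\,\psi(w;\rho)$, where $\psi(w;\rho)=v(w)+\int a'u(w,w')\rho(d\theta')$.
- $K$ denotes a constant depending only on $K_1,\dots,K_5$, and $P_T$ denotes a quantity of the form $KT^K$. Both may change from line to line.
- $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms [Ver18].

We use Hoeffding's inequality and the following standard facts, in which $C$ is absolute.

- *Ville.* A nonnegative supermartingale started at 1 ever exceeds $e^s$ with probability at most $e^{-s}$.
- *Azuma.* Suppose martingale differences have conditional $\psi_2$-norms at most $c_k$. With probability at least $1-e^{-z^2}$, all their partial sums are at most $Cz(\sum c_k^2)^{1/2}$.
- *Bernstein.* Consider $N$ i.i.d. variables of $\psi_1$-norm at most $c$. With probability at least $1-e^{-s}$, their average exceeds its mean by at most $Cc(\sqrt{s/N}+s/N)$.
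- A scalar Brownian motion satisfies $\Pr(\sup_{t\le T}|W(t)|>s)\le2e^{-s^2/(2T)}$.

## Appendix B. Proof of Theorem 1

We prove (A) and (B) together and treat (C) at the end. Put
$$n=\lfloor T/\varepsilon\rfloor,\qquad \eta_k=2s_k\le\eta:=2K_1\varepsilon,\qquad t_k=\sum_{l<k}\eta_l.$$
Keeping $n$ fixed, replace $T$ by $2K_1T$, and replace $\varepsilon$ by $\eta$ in the definition of $\delta$. This affects only constants. We then have
$$t_n\le T,\qquad \eta(D+z^2)\le\delta^2,\qquad N\ge N\delta^2\ge1+z^2.$$

The proof involves a large constant $L$. **The quantities $K$ and $P_T$ never depend on $L$.** Hence any given $P_T$ is at most $e^{LT/8}$ for all $T\ge1$ once $L$ is large. The constant of the theorem is chosen after $L$, so we may assume $P_T\delta\le1$ for each of the finitely many $P_T$ below.

Realize the injected noise as $\sqrt{\eta_k}\,g_i^k=W_i(t_{k+1})-W_i(t_k)$, with independent Brownian motions $W_i$. We regard $\tilde\rho_t$, and hence $b_t$, as given. By Lemma B.1, $b_t$ is locally Lipschitz with linear growth. So (ND) has a unique solution for every continuous driving path.

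We compare three systems:

- the *nonlinear dynamics*, which consists of the solutions of (ND) driven by $(\theta_i^0,W_i)$;
- the *controlled dynamics*, in which a few of these solutions are pulled towards their SGD counterparts;
- *SGD*, whose empirical distribution at step $k$ we call $\hat\rho_k$.

### B.1 Technical lemmas

Define $\ell(\rho)=1+\int|a|\,d\rho$ in case (A), and $\ell(\rho)=1+R(\rho)^{1/2}$ in case (B).

**Lemma B.1.** *We have*
$$\|\sigma_\star(\theta)-\sigma_\star(\theta')\|\le K(1+|a|+|a'|)\min\{1,|\theta-\theta'|\},$$
$$|\psi(w;\rho)|+|\nabla\psi(w;\rho)|\le KR(\rho)^{1/2}\le K\ell(\rho),\qquad \|\nabla\psi(\cdot;\rho)\|_{\rm Lip}\le K\ell(\rho),$$
$$|\nabla\Psi(\theta;\rho)-\nabla\Psi(\theta;\rho')|\le K(1+|a|)\|\hat f(\rho)-\hat f(\rho')\|.$$

*Proof.* By A3,
$$\|\sigma(\cdot;w)-\sigma(\cdot;w')\|^2=u(w,w)-2u(w,w')+u(w',w')\le K_3|w-w'|^2.$$
Together with $|\sigma|\le K_2$, this gives the first bound.

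Next, $\psi=\mathbb E\{(\hat f-y)\sigma\}$ and $\nabla\psi=\mathbb E\{(\hat f-y)\nabla_w\sigma\}$. Cauchy–Schwarz and A2 give the bounds on $\psi$ and $\nabla\psi$, as well as the last display. Also $R(\rho)^{1/2}\le K_2(1+\int|a|d\rho)$. The Lipschitz bound follows from A3 in case (A), and from Cauchy–Schwarz and A3⁺ in case (B). ∎

**Lemma B.2.** *For all $\theta,\theta',\rho,\rho'$,*
$$\begin{aligned}\langle\theta-\theta',\nabla\Psi(\theta;\rho)-\nabla\Psi(\theta';\rho')\rangle\ge{}&\langle\hat f(\rho)-\hat f(\rho'),\sigma_\star(\theta)-\sigma_\star(\theta')\rangle_{L^2}\\&-K\big(\ell(\rho)+\ell(\rho')\big)\big(|\theta-\theta'|^2+(|a|+|a'|)|w-w'|^2\big).\end{aligned}$$

*Proof.* The Taylor remainder $\Psi(\theta';\rho)-\Psi(\theta;\rho)-\langle\nabla\Psi(\theta;\rho),\theta'-\theta\rangle$ equals
$$(a'-a)\big(\psi(w')-\psi(w)\big)+a\big(\psi(w')-\psi(w)-\langle\nabla\psi(w),w'-w\rangle\big).$$
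Its modulus is at most $K\ell(\rho)(|\theta-\theta'|^2+|a||w-w'|^2)$. Apply this to $\Psi(\cdot;\rho)$ at $\theta$ and to $\Psi(\cdot;\rho')$ at $\theta'$. Up to the stated error, the left side of the lemma is then
$$[\Psi(\theta;\rho)-\Psi(\theta';\rho)]-[\Psi(\theta;\rho')-\Psi(\theta';\rho')],$$
which is the $L^2$ inner product on the right. ∎

Let $B_i=\sqrt\nu\sup_{t\le T}|W_i^a(t)|$ and $m_k=N^{-1}\sum_i(a_i^k)^2$.

**Lemma B.3.** *There is $C_0\ge1$, depending only on the $K_i$, such that the following hold with $A_i=C_0T+2B_i$.*

1. *$\sup_{t\le T}\int a^2d\tilde\rho_t+\int_0^TR(\tilde\rho_t)dt\le KT$.*
2. *Consider a solution of (ND) started at $\theta_i^0$ whose $a$-component is driven by $W_i^a$. It satisfies $|\bar a_i^t|\le A_i$ on $[0,T]$, whatever path drives its $w$-component.*
3. *With probability at least $1-2e^{-N}$, we have $m_k\le C_0T$ and $|a_i^k|\le A_i$ for all $i$ and all $k\le n$.*

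*Proof.* We use the elementary inequality $2(y-f)f\le y^2-(y-f)^2$. By Itô's formula,
$$\frac d{dt}\int a^2d\tilde\rho_t\le2\langle y-\hat f(\tilde\rho_t),\hat f(\tilde\rho_t)\rangle+\nu\le K-R(\tilde\rho_t).$$
This proves part 1. Variation of constants and integration by parts give
$$|\bar a_i^t|\le K_4+K\int_0^TR(\tilde\rho_s)^{1/2}ds+2B_i,$$
and part 2 follows by Cauchy–Schwarz.

For part 3, let $r_k=y_k-\hat f_N(x_k;\theta^k)$. Let $\tilde a_i^k=(1-\lambda\eta_k)a_i^k+\eta_kr_k\sigma(x_k;w_i^k)$, and let $\tilde m_k$ be the mean square of these numbers. Since $\lambda\eta\le1/4$ and $K_2^2\eta\le1/4$,
$$\tilde m_k\le m_k+\eta_k(1-\lambda\eta_k)(y_k^2-r_k^2)+K_2^2\eta_k^2r_k^2\le m_k+K_2^2\eta_k-\tfrac12\eta_kr_k^2.$$
Adding the noise gives
$$m_{k+1}=\tilde m_k+\frac{2\sqrt{\nu\eta_k}}N\sum_i\tilde a_i^kg_i^{k,a}+\frac{\nu\eta_k}N\sum_i(g_i^{k,a})^2.$$

The middle term is conditionally centered Gaussian, with variance $4\nu\eta_k\tilde m_k/N$. Apply Ville's inequality to its exponential martingale with parameter $N/(4K_5T)$. Outside probability $e^{-N}$, all its partial sums are at most $4K_5T+\frac12\max_{l<n}\tilde m_l$.

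For the last term, Jensen's inequality gives $\mathbb E\exp\{\frac1{4T}\sum_k\eta_k\sum_i(g_i^{k,a})^2\}\le2^{N/2}$. So its sum over $k$ is at most $6\nu T$ outside probability $e^{-N}$.

On these two events,
$$m_k+\tfrac12\sum_{l<k}\eta_lr_l^2\le KT+\tfrac12\max_{l\le n}m_l\qquad\text{for all }k\le n.$$
Thus $\max_km_k+\sum_l\eta_lr_l^2\le KT$. Finally, Abel summation of the noise gives $|a_i^k|\le K_4+K_2\sum_l\eta_l|r_l|+2B_i\le KT+2B_i$. ∎

We now assign weights to the neurons. Call neuron $i$ *heavy* if $B_i>LT$, and *light* otherwise. There are no heavy neurons when $\nu=0$. With $H_i=A_i+\lambda|w_i^0|$, define
$$\omega_i^\circ=\begin{cases}1&i\text{ light},\\ e^{LT}(1+\nu^{-1})A_i^2&i\text{ heavy},\end{cases}\qquad X_i=\omega_i^\circ A_i^2H_i^2,\qquad \omega_i=\omega_i^\circ\,\mathbf 1\{X_i\le1/\delta\}.$$
These are functions of $(w_i^0,W_i^a)$. Every nonzero weight is at least 1. For a family of vectors $(p_i)_{i\le N}$, write $\|p\|_\omega^2=N^{-1}\sum_i\omega_i|p_i|^2$, and let $\langle\cdot,\cdot\rangle_\omega$ be the corresponding inner product.

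**Lemma B.4.** *For large $L$ we have $\mathbb EX_i^2\le P_T$. Moreover, with probability at least $1-3e^{-z^2}$,*
$$\#\{i:\omega_i=0\}\le P_TN\delta^2,\qquad \frac1N\sum_{i\text{ heavy}}\omega_iA_i^2\le2,\qquad \frac1N\sum_iA_i^2\le P_T.\tag{1}$$

*Proof.* By A5 and independence, $\mathbb E[H_i^4\mid W_i]\le KA_i^4$. Also $\|A_i\|_{\psi_2}\le KT$. Hence the light case contributes at most $P_T$ to $\mathbb EX_i^2$. By Cauchy–Schwarz, the heavy case contributes at most
$$P_T\,e^{2LT}(1+\nu^{-1})^2e^{-L^2T/(4\nu)}.$$
For large $L$ this is at most 1, uniformly in $T\ge1$ and $0<\nu\le K_5$.

It follows that $\Pr(\omega_i=0)\le P_T\delta^2$. The Chernoff bound gives the first inequality in (1) outside probability $e^{-N\delta^2}$. The variables $\omega_iA_i^2\mathbf 1\{i\text{ heavy}\}$ lie in $[0,1/\delta]$ and have mean at most 1. Hoeffding's inequality gives the second outside probability $e^{-2N\delta^2}$. Bernstein's inequality gives the third outside probability $e^{-N}$. ∎

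### B.2 Bound between PDE and nonlinear dynamics

For a family $(\bar\theta_i)$ of solutions of (ND), define the sampling error and the discretization error by
$$\zeta_t=\frac1N\sum_i\sigma_\star(\bar\theta_i^t)-\hat f(\tilde\rho_t),\qquad \mathsf e_i^k=\frac1{\eta_k}\int_{t_k}^{t_{k+1}}\big[b_s(\bar\theta_i^s)-b_{t_k}(\bar\theta_i^{t_k})\big]ds.$$
Set
$$\Xi_k=\max_{l\le k}\|\zeta_{t_l}\|^2+\sum_{l<k}\eta_l\|\mathsf e^l\|_\omega^2.$$

**Proposition B.5 (PDE–ND).** *For $s,t\le T$,*
$$\|\hat f(\tilde\rho_t)-\hat f(\tilde\rho_s)\|\le P_T|t-s|^{1/2}.\tag{2}$$
*If each $\bar\theta_i$ is driven by $(\theta_i^0,W_i)$, then for every $\beta\ge1$,*
$$\Pr(\Xi_n>P_T\beta\delta^2)\le2e^{-\beta N\delta^2}.$$

*Proof.* **Step 1. Increments.** Let $\bar B_i=\sqrt\nu\sup_{t\le T}|W_i(t)|$. Since $\nu D\le K_5$, we have $\|\bar B_i^2\|_{\psi_1}\le KT$. Lemmas B.1 and B.3 give $|\nabla\Psi(\bar\theta_i^t;\tilde\rho_t)|\le P_TA_i$. By variation of constants, $|\bar\theta_i^t|\le|\theta_i^0|+P_TA_i+2\bar B_i$. Therefore
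$$|\bar\theta_i^t-\bar\theta_i^s|\le P_T(H_i+\bar B_i)|t-s|+\sqrt\nu\,|W_i(t)-W_i(s)|.\tag{3}$$
By A5 and the independence of $w_i^0$ and $W_i$,
$$\mathbb E\|\sigma_\star(\bar\theta_i^t)-\sigma_\star(\bar\theta_i^s)\|^4\le K\,\mathbb E\big[A_i^4|\bar\theta_i^t-\bar\theta_i^s|^4\big]\le P_T|t-s|^2.$$
This implies (2).

**Step 2. Sampling error.** Centered i.i.d. vectors in a Hilbert space satisfy $\mathbb E\|N^{-1}\sum_iY_i\|^4\le3N^{-2}\mathbb E\|Y_1\|^4$. Hence $\mathbb E\|\zeta_t-\zeta_s\|^4\le P_TN^{-2}|t-s|^2$. Dyadic chaining yields
$$\mathbb E\sup_{t\le T}\|\zeta_t\|\le\mathbb E\|\zeta_0\|+\sum_{j\ge0}\big(2^jP_TN^{-2}4^{-j}\big)^{1/4}\le P_TN^{-1/2}.$$
Now reveal the neurons one at a time. The $i$-th martingale difference of $\sup_t\|\zeta_t\|$ is bounded in modulus by $K_2(A_i+\mathbb EA_i)/N$. Its conditional $\psi_2$-norm is therefore at most $P_T/N$. By Azuma's inequality, $\sup_t\|\zeta_t\|^2\le P_T\beta\delta^2$ outside probability $e^{-\beta N\delta^2}$.

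**Step 3. Discretization error.** Lemma B.1 and (2) give
$$|b_s(\bar\theta_i^s)-b_t(\bar\theta_i^t)|\le P_TA_i\big(|\bar\theta_i^s-\bar\theta_i^t|+|s-t|^{1/2}\big).$$
By (3) and Jensen's inequality, $\sum_k\eta_k|\mathsf e_i^k|^2\le P_T\eta A_i^2H_i^2G_i$, where
$$G_i=1+\bar B_i^2+\frac\nu\eta\sum_k\int_{t_k}^{t_{k+1}}|W_i(s)-W_i(t_k)|^2ds.$$
The triangle inequality gives $\|G_i\|_{\psi_1}\le P_T$.

The i.i.d. variables $X_iG_i\mathbf 1\{X_i\le1/\delta\}$ have mean at most $P_T$, by Cauchy–Schwarz, and $\psi_1$-norm at most $P_T/\delta$. By Bernstein's inequality, outside probability $e^{-\beta N\delta^2}$ their average is at most $P_T(1+\sqrt\beta+\beta\delta)\le P_T\beta$. Since $\eta\le\delta^2$, this gives $\sum_k\eta_k\|\mathsf e^k\|_\omega^2\le P_T\beta\delta^2$. ∎

### B.3 Bound between nonlinear dynamics and controlled dynamics

Let $\ell_k=\sqrt T$ in case (A), and $\ell_k=1+R(\tilde\rho_{t_k})^{1/2}$ in case (B). Then $1\le\ell_k\le K\sqrt T$. Put
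$$\Lambda_k=C_2LT\sum_{l<k}\eta_l\ell_l,\qquad \kappa_i^k=C_1\ell_kA_i\,\mathbf 1\{i\text{ heavy},\ \omega_i>0\}.$$
The constants $C_1,C_2$ depend only on the $K_i$. They are specified in (6) and (7) below.

In case (B), Lemma B.3 and (2) give
$$\sum_l\eta_l\ell_l\le T+\int_0^TR(\tilde\rho_t)^{1/2}dt+P_T\sqrt\eta\le KT.$$
Hence in both cases
$$\Lambda_n\le KLT^\gamma.\tag{4}$$

Let $\mathcal F_t$ be generated by the $\theta_i^0$, the *entire* paths $W_i^a$, the paths $W_i^w$ up to time $t$, and the data $(y_l,x_l)$ with $t_{l+1}\le t$. The variables $A_i,\omega_i,\kappa_i^k$ are $\mathcal F_0$-measurable. The processes $W_i^w$ are $\mathcal F_t$-Brownian motions, and $(y_k,x_k)$ is independent of $\mathcal F_{t_k}$.

From now on $\bar\theta_i$ denotes the controlled dynamics. We define it recursively, together with a stopping index $k_*$. Write
$$\Delta_i^k=\theta_i^k-\bar\theta_i^{t_k},\qquad E_k=\|\Delta^k\|_\omega^2,\qquad \mathsf d_k=\hat f(\hat\rho_k)-\hat f(\tilde\rho_{t_k}).$$
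Start from $\bar\theta_i^0=\theta_i^0$, and for $t\in[t_k,t_{k+1}]$ let
$$d\bar\theta_i^t=-b_t(\bar\theta_i^t)\,dt+\sqrt\nu\,dW_i(t)+\mathbf 1\{k<k_*\}\,\kappa_i^k\,(0,\Delta_i^{k,w})\,dt.\tag{CD}$$
Here $k_*$ is the first $k\le n$ at which one of the following conditions fails. If none fails, $k_*=n+1$.

- **S1.** The bounds (1) hold, $m_k\le C_0T$, and $|a_i^k|\le A_i$ for all $i$.
- **S2.** $E_k\le e^{LT/2+\Lambda_k}\delta^2$.
- **S3.** $\|\mathsf d_k\|\le1$.

Equation (CD) is (ND) with a shifted path in place of $W_i^w$. Thus $|\bar a_i^t|\le A_i$, and $\zeta,\mathsf e,\Xi$ are defined as before.

**Proposition B.6 (ND–CD).** *With probability at least $1-e^{-z^2}$, the controlled dynamics satisfies $\Xi_k\le P_Te^{\Lambda_k}\delta^2$ for all $k\le n$.*

*Proof.* For an integer $j\ge0$, let $k_j=\max\{k\le n:\Lambda_k\le j\}$. This index is deterministic. On $(t_k,t_{k+1}]$, set
$$\phi_i(t)=\nu^{-1/2}\kappa_i^k\Delta_i^{k,w}\,\mathbf 1\{k<k_*\wedge k_j\},$$
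with $\phi=0$ if $\nu=0$. The definition of the weights gives $\nu^{-1}(\kappa_i^k)^2\le P_Te^{-LT}\omega_i$. By S2, for large $L$, we have surely
$$\int_0^{t_n}|\phi|^2dt\le P_Te^{-LT}N\,e^{LT/2+j}\delta^2\le e^jN\delta^2.$$

Define $d\mathbb Q=\exp(-\int\phi\,dW^w-\frac12\int|\phi|^2dt)\,d\Pr$. Novikov's condition holds. By Girsanov's theorem, $W^w+\int\phi\,dt$ is an $\mathcal F_t$-Brownian motion under $\mathbb Q$. It is therefore independent of $\mathcal F_0$, on which $\mathbb Q$ and $\Pr$ agree. So under $\mathbb Q$, up to time $t_{k_j}$, the weights and the controlled system have the joint law of the weights and the nonlinear dynamics.

Let $\mathcal B_j=\{\Xi_{k_j}>3P_Te^j\delta^2\}$. Proposition B.5 with $\beta=3e^j$ gives $\mathbb Q(\mathcal B_j)\le2\exp(-3e^jN\delta^2)$. Moreover,
$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\Pr}{d\mathbb Q}\Big)^2\Big]=\mathbb E\Big[e^{\int\phi\,dW^w-\frac12\int|\phi|^2}\,e^{\int|\phi|^2}\Big]\le\exp(e^jN\delta^2).$$
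By Cauchy–Schwarz, $\Pr(\mathcal B_j)\le\sqrt2\exp(-e^j(1+z^2))$. These probabilities sum to at most $e^{-z^2}$. For a given $k$, take $j=\lceil\Lambda_k\rceil$ and use $\Xi_k\le\Xi_{k_j}$. ∎

### B.4 Bound between controlled dynamics and SGD

**Proposition B.7 (CD–SGD).** *With probability at least $1-8e^{-z^2}$, we have $k_*=n+1$ and*
$$\max_{k\le n}\|\mathsf d_k\|\le P_Te^{LT/4+\Lambda_n/2}\delta.$$

*Proof.* **Step 1. The interaction term.** Suppose that S1 holds at $k$. Let $h_i=\sigma_\star(\theta_i^k)-\sigma_\star(\bar\theta_i^{t_k})$, so that $\mathsf d_k=\zeta_{t_k}+N^{-1}\sum_ih_i$. Lemma B.1 gives $\|h_i\|\le KA_i\min\{1,|\Delta_i^k|\}$. By (1) and Cauchy–Schwarz,
$$\frac1N\sum_{\omega_i=0}\|h_i\|\le P_T\delta,\qquad \frac1N\sum_{i\text{ heavy}}\omega_i\|h_i\|\le K\sqrt{E_k},\qquad \frac1N\sum_i\omega_i\|h_i\|\le P_T\sqrt{E_k}.$$
In particular,
$$\|\mathsf d_k\|\le\|\zeta_{t_k}\|+P_T(\delta+\sqrt{E_k}).\tag{5}$$
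Let $q=N^{-1}\sum_i(1-\omega_i)h_i$. Then $\|q\|\le P_T\delta+K\sqrt{E_k}$, and
$$-\frac1N\sum_i\omega_i\langle\mathsf d_k,h_i\rangle=-\|\mathsf d_k\|^2+\langle\mathsf d_k,\zeta_{t_k}+q\rangle\le\tfrac14\|\zeta_{t_k}+q\|^2\le\|\zeta_{t_k}\|^2+P_T\delta^2+KE_k.$$

**Step 2. One step of the recursion.** Let $k<k_*\wedge n$ and $F_i^k=r_k\nabla_\theta\sigma_\star(x_k;\theta_i^k)$. Then $\mathbb E[F_i^k\mid\mathcal F_{t_k}]=-\nabla\Psi(\theta_i^k;\hat\rho_k)$. The Brownian increments cancel, leaving
$$\Delta_i^{k+1}=\Delta_i^k+\eta_k\Big[-\lambda\Delta_i^k+F_i^k+\nabla\Psi(\bar\theta_i^{t_k};\tilde\rho_{t_k})-\kappa_i^k(0,\Delta_i^{k,w})+\mathsf e_i^k\Big].$$

We have $\ell(\hat\rho_k)+\ell(\tilde\rho_{t_k})\le K\ell_k$. This follows from S1 and Lemma B.3 in case (A), and from S3 in case (B). Lemma B.2 therefore provides a constant $C_1$, which does not depend on the control, such that
$$\langle\Delta_i^k,\nabla\Psi(\bar\theta_i^{t_k};\tilde\rho_{t_k})-\nabla\Psi(\theta_i^k;\hat\rho_k)\rangle\le-\langle\mathsf d_k,h_i\rangle+C_1\ell_k\big(|\Delta_i^k|^2+A_i|\Delta_i^{k,w}|^2\big).\tag{6}$$
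For a light neuron, $A_i\le KLT$. For a heavy neuron with $\omega_i>0$, the control cancels the term containing $A_i$.

Now expand $\|\Delta^{k+1}\|_\omega^2$. For the terms linear in $\eta_k$, use (6), Step 1, and $2\langle\Delta^k,\mathsf e^k\rangle_\omega\le E_k+\|\mathsf e^k\|_\omega^2$.

For the quadratic term, bound the square of the bracket by five times the sum of the squares of its five terms. When $\omega_i>0$ we have $A_i^2\le1/\delta$, so $\eta(\kappa_i^k)^2\le P_T\delta\le1$. Also, by (1), the gradients $\nabla\Psi(\bar\theta_i^{t_k};\tilde\rho_{t_k})$ have $\|\cdot\|_\omega$-norm at most $P_T$.

For a suitable $C_2$, the result is
$$E_{k+1}\le(1+C_2LT\ell_k\eta_k)E_k+\eta_k\big(K\|\zeta_{t_k}\|^2+K\|\mathsf e^k\|_\omega^2+P_T\delta^2\big)+2\eta_kZ_k+5\eta_k^2Q_k,\tag{7}$$
where
$$Z_k=\langle\Delta^k,F^k-\mathbb E[F^k\mid\mathcal F_{t_k}]\rangle_\omega,\qquad Q_k=\|F^k\|_\omega^2.$$
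Set $Z_k=Q_k=0$ for $k\ge k_*$.

**Step 3. The data noise.** For $k<k_*$, S1 gives $|r_k|\le P_T$ and $N^{-1}\sum_i\omega_iA_i^2\le P_T$. By A2 and the triangle inequality, conditionally on $\mathcal F_{t_k}$,
$$\|Z_k\|_{\psi_2}\le\frac{P_T}N\sum_i\omega_iA_i|\Delta_i^k|\le P_T\sqrt{E_k},\qquad \|Q_k\|_{\psi_1}\le P_TD.$$
By S2 and Azuma's inequality, outside probability $e^{-z^2}$,
$$\max_{k\le n}\sum_{l<k}e^{-\Lambda_{l+1}}\eta_lZ_l\le P_Te^{LT/4}\delta\cdot z\sqrt\eta\le P_Te^{LT/4}\delta^2.$$
Jensen's inequality gives $\mathbb E[\exp\{\eta_kQ_k/(\eta P_TD)\}\mid\mathcal F_{t_k}]\le2^{\eta_k/\eta}$. By Ville's inequality, outside probability $e^{-z^2}$,
$$\sum_k\eta_k^2Q_k\le P_TD\eta^2(T/\eta+z^2)\le P_T\delta^2.$$

**Step 4. The stopping index.** Work on the events of Step 3, Lemmas B.3 and B.4, and Proposition B.6. Their total failure probability is at most $8e^{-z^2}$.

Proposition B.6 gives $\sum_le^{-\Lambda_{l+1}}\eta_l\|\zeta_{t_l}\|^2\le P_T\delta^2$. Grouping the indices by the value of $\lceil\Lambda_{l+1}\rceil$, it also gives
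$$\sum_le^{-\Lambda_{l+1}}\eta_l\|\mathsf e^l\|_\omega^2\le(1+\Lambda_n)P_T\delta^2\le LP_T\delta^2.$$
Multiply (7) by $e^{-\Lambda_{k+1}}$ and sum, using $E_0=0$. For every $k\le k_*\wedge n$,
$$e^{-\Lambda_k}E_k\le P_T(L+e^{LT/4})\delta^2\le e^{LT/2}\delta^2,$$
provided $L$ is large. We now fix $L$.

Thus S1 and S2 hold for all $k\le k_*\wedge n$. For these $k$, (5) gives $\|\mathsf d_k\|\le P_Te^{LT/4+\Lambda_n/2}\delta$. By (4) and the smallness assumption of the theorem, this is at most 1. So S3 holds as well, which forces $k_*=n+1$. ∎

**Conclusion for (A) and (B).** By A1, $|t_k-\int_0^{k\varepsilon}2\xi|\le KT\eta$. Hence (2) gives $\|\hat f(\tilde\rho_{t_k})-\hat f(\rho_{k\varepsilon})\|\le P_T\delta$. Proposition B.7 and (4) now give the $L^2$ bound.

For the risk, use
$$|R(\rho')-R(\rho)|\le\|\hat f(\rho')-\hat f(\rho)\|\,\big(2R(\rho)^{1/2}+\|\hat f(\rho')-\hat f(\rho)\|\big)$$
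together with $R(\rho_{k\varepsilon})\le KT$. Finally, apply the result with $z+2$ in place of $z$. This multiplies $\delta$ by at most 3 and absorbs the factor 8 in the probability.

**Conclusion for (C).** Replace $\nabla_\theta$ by $(0,\nabla_w)$, and let the noise and weight decay act on $w$ alone. Take $B_i=0$, $A_i=1+K_4$, $\ell(\rho)=1+\int|a|d\rho$ and $\ell_k=1$. Lemma B.3 is then immediate, and no neuron is heavy.

The factor $LT$ in (7) came only from the bound $A_i\le KLT$, so it can be dropped. The argument above, with $\Lambda_k=C_2t_k\le KT$, proves (C). ∎

## Appendix C. Proof of Theorem 2

In this appendix and the next, put $t_*=n\varepsilon\in[T-1,T]$ and $S=1000\,t_*$. We take $T_0$ large, and all implied constants are absolute. Fix a smooth nondecreasing function $h_1$ with $h_1(s)=s$ on $[0,3]$, $|h_1|\le4$, and compactly supported derivative.

The mean-field dynamics moves each atom of $\rho_0$ according to $\dot\theta=\mathbb E\{(y-\hat f)\nabla\sigma_\star\}$. For finitely many atoms this is a smooth ODE.

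**Step 1. The instance.** Let $g$ and $o$ be the even and odd parts of $\sigma$, so that $\sigma(wx)=g(w)+x\,o(w)$. Choose $\sigma$ so that

- $(g,o)=(0,1)$ near $w=1$;
- $o(w)=h_1(w-3)$ and $g(w)=1+o(w)^2$ for $w\ge3$.

For $0\le p\le p_*:=e^{-t_*^2/20}$, let $\rho_0^p$ put mass $1/S$ at $(1,3)$ and mass $(\pi\mp p)/2$ at $(\pm1,1)$, where $\pi=1-1/S$. Let $F(p)$ be the mean-field risk at time $t_*$.

The atoms at $w=1$ keep that value of $w$, and they contribute $-\mu(t)x$ to $\hat f$, with $\mu(0)=p$. Let $(a,w)$ be the remaining atom, and put $\alpha=a/S$. Then $R=(1-\alpha g)^2+(\mu-\alpha o)^2$, and
$$\dot a=(1-\alpha g)g+(\mu-\alpha o)o,\qquad \dot w=a\,o'\,\big[(2-2\alpha g-\alpha)o+\mu\big],\qquad \dot\mu=-\pi(\mu-\alpha o).$$

**Step 2. Sensitivity.** For $p=0$ we have $w\equiv3$, $\mu\equiv0$ and $a\le1+t$. Hence $F(0)\ge0.99$.

Now take $p=p_*$. As long as $0<\alpha\le1/40$ and $w\ge3$, we have $0\le o\le4$ and $1\le g\le17$. It follows that
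$$pe^{-t}\le\mu\le\tfrac1{10},\qquad \tfrac12g\le\dot a\le18,\qquad \dot w\ge a\,o'\,(o+\mu).$$
These inequalities keep the two conditions in force on $[0,t_*]$.

They imply $w(1)-3\ge p/2$, and $\dot w\ge\frac t2(w-3)$ while $w\le6$. Since $\frac p2\exp(t_*^2/16-1/4)\ge3$, we get $w\ge6$, and so $g\ge10$, on $[t_*/2,t_*]$. Then $a(t_*)\ge5t_*/2$, so $\alpha g\in[0.025,1/2]$ at time $t_*$. Also $|\mu-\alpha o|\le1/10$. Therefore $F(p_*)\le0.97$.

**Step 3. Testing.** Divide $[0,p_*]$ into $J=\lceil10\sqrt Np_*\rceil$ equal intervals. One of them has endpoints $p,p'$ with $|F(p)-F(p')|\ge1/(50J)$.

The $\chi^2$-divergence between $\rho_0^p$ and $\rho_0^{p'}$ is at most $2(p-p')^2\le1/(50N)$. So the two laws of the initialization, and hence the two laws of $R_N(\theta^n)$, are within total variation distance $1/2$. For one of them the error is at least $1/(100J)$ with probability at least $1/4$. Since $1/J\ge\frac12\min\{1,(10\sqrt Np_*)^{-1}\}$, the theorem follows. ∎

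## Appendix D. Proof of Theorem 3

We hide a weak signal in the initial law or in the labels. A small group of neurons records its direction, converts the direction into a sign, and then amplifies the sign.

Let $\vartheta=1$ if $\gamma=5/2$ and $\vartheta=0$ if $\gamma=2$. Put $p=D-4\ge4$ and
$$r=\frac1{20S}\min\big\{1,\max(N^{-1/2},\sqrt{D\varepsilon})\big\}.$$
We are in the *sampling case* if $N^{-1/2}\ge\sqrt{D\varepsilon}$, and in the *data case* otherwise.

### Step 1. Indistinguishable hypotheses

The input is $x=(x_0,x_1,x_2,\bar x)$, with three independent uniform signs and an independent $\bar x\sim\mathsf N(0,I_p)$. The label takes the values $\pm4$. The weight vector is $w=(b,\mathsf c,q,m)\in\mathbb R^3\times\mathbb R^p$. The coordinate $b$ marks the type of a neuron, and $\mathsf c$ will act as a clock.

The initial law has four atoms. All have $(\mathsf c,q,m)=(0,q_0,0)$, where $q_0$ is chosen in Step 5.

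| Type $b$ | Coefficient $a$ | Total mass |
|---|---|---|
| 1 | $1$ | $1/S$ |
| 2 | $1$ | $1/2$ |
| 3 | $\pm1$ | $\pi=1/2-1/S$ |

Under the reference hypothesis $0$, the two atoms of type 3 have equal mass and $\mathbb E[y\mid x]=x_0+x_1$. We define hypotheses $j=1,\dots,M$, each with a unit vector $e_j\in\mathbb R^p$ and a sign $\varsigma_j$. Let $\mathcal L_j$ be the likelihood ratio, relative to hypothesis $0$, of the $N$ initial neurons and the $n$ data points. We arrange that
$$\mathbb E_0\Big|\frac1M\sum_j\varsigma_j\mathcal L_j\Big|\le\frac12.\tag{8}$$

*Sampling case.* Take $M=2$, $\varsigma_1=1$, $\varsigma_2=-1$ and $e_j=\varsigma_j(1,0,\dots,0)$. Hypothesis $j$ moves mass between the atoms of type 3 so that $\int_{b=3}a\,d\rho_0=-\varsigma_jrS$. Then $\mathbb E_0\mathcal L_j^2=(1+r^2S^2/\pi)^N\le e^{1/100}$, which implies (8).

*Data case.* Choose unit vectors $e_j$ at mutual distances at least 1. Greedy selection in $\{\pm p^{-1/2}\}^p$, with Hoeffding's inequality, gives at least $e^{p/8}$ such vectors. The signed basis vectors give at least 8. We can therefore take $M\ge\max(8,e^{p/8})\ge4e^{p/24}$.

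Hypothesis $j$ has $\mathbb E[y\mid x]=x_0+x_1+r\sin\langle e_j,\bar x\rangle$. Then $\mathbb E_0\mathcal L_j^2\le(1+r^2/12)^n\le e^{p/24}$. For independent uniform signs, the average of $\mathbb E_0(M^{-1}\sum_j\varsigma_j\mathcal L_j)^2$ is at most $e^{p/24}/M\le1/4$. So some choice of signs satisfies (8).

In both cases, every estimator $\hat\varsigma\in\{\pm1\}$ satisfies
$$\frac1M\sum_j{\Pr}_j(\hat\varsigma=\varsigma_j)=\frac12+\frac12\,\mathbb E_0\Big[\hat\varsigma\,\frac1M\sum_j\varsigma_j\mathcal L_j\Big]\le\frac34.\tag{9}$$

### Step 2. The activation

Fix two more smooth functions.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $h_2$ is even, nondecreasing on $[0,\infty)$, at most 16, and eventually constant. It equals $s^2/2$ on $[0,4]$.

Let $\varphi(m)=\sum_j\varsigma_j\chi(2-8|m-e_j|^2)$. The summands are nonzero on disjoint balls. Thus $\varphi$, its gradient, and the operator norm of its Hessian are bounded by absolute constants, and $\varphi=\varsigma_j$ near $e_j$.

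For a number $\varrho_*\in(0,1]$ fixed in Step 3, define
$$g(w)=1+h_1(\mathsf c)+\varrho_*^2\,\chi'(\mathsf c-1)\,\varphi\Big(\frac m{\varrho_*}\Big)\sin\frac{q-q_0}{\varrho_*}+\chi(\mathsf c-2)h_2(q),$$
$$\phi(w)=\vartheta S^{-1/2}\chi(\mathsf c-2)\,h_2(\sqrt S\,q).$$
The activation is $\sigma=\sum_{l=1}^3\chi(2-8(b-l)^2)\,\sigma_l$, where
$$\sigma_1=g(w)x_0+\phi(w)x_2+\chi'(\mathsf c)\sin\langle m,\bar x\rangle,\qquad \sigma_2=S^{-1/2}(x_1-x_2).$$
We take $\sigma_3=S^{-1}\sin\bar x_1$ in the sampling case and $\sigma_3=0$ in the data case. The activation is the same under all hypotheses.

A1, A2, A4 and A5 hold with absolute constants. To check A3, write $\sigma=\sum_{l=0}^2f_l(w)x_l+f_3(\bar x;w)$. The four terms are orthogonal in $L^2$, even at different values of $w$. The directional derivatives of $f_0,f_1,f_3$ up to order two are $O(1)$ in $L^2$.

If $\vartheta=0$, the same is true of $f_2$, so A3 and A3⁺ hold. If $\vartheta=1$, then
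$$f_2=O(S^{-1/2}),\qquad \nabla f_2=O(1),\qquad \nabla^2f_2=O(S^{1/2}).$$
The function $f_2$ does not enter $v$, because $\mathbb E[yx_2]=0$. It enters $u$ only through $f_2(w)f_2(w')$, whose first two derivatives are $O(1)$. So A3 holds in this case too.

### Step 3. Recording the sign

Fix a hypothesis $j\ge1$. The coordinate $b$ never moves, and neurons of types 2 and 3 change only their coefficients. Let $(a,w)$ be the atom of type 1, and put $\alpha=a/S$. The residual is
$$\mathbb E[y\mid x]-\hat f=(1-\alpha g)x_0+(1-\beta)x_1+(\beta-\alpha\phi)x_2+\mathcal G,$$
$$\mathcal G=\mu\sin\langle e_j,\bar x\rangle-\alpha\chi'(\mathsf c)\sin\langle m,\bar x\rangle.$$
Here $\beta$ describes type 2 and satisfies
$$\dot\beta=\frac{1-2\beta+\alpha\phi}{2S},\qquad \beta(0)=\frac1{2\sqrt S}.\tag{10}$$
In the data case, $\mu\equiv r$. In the sampling case, $\mu(0)=r$ and $\dot\mu=-\pi S^{-2}\mathbb E[\mathcal G\sin\langle e_j,\bar x\rangle]$.

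*First phase: $0\le\mathsf c\le1$.* Here $g=1+\mathsf c$, $\phi=0$ and $q=q_0$. By rotation invariance and uniqueness for the ODE, $m=\varrho(t)e_j$. With $G=\langle e_j,\bar x\rangle\sim\mathsf N(0,1)$, the equations are
$$\dot a=(1-\alpha g)g+\chi'(\mathsf c)\,\mathbb E[\mathcal G\sin\varrho G],\qquad \dot{\mathsf c}=a\big(1-\alpha g+\chi''(\mathsf c)\,\mathbb E[\mathcal G\sin\varrho G]\big),$$
$$\dot\varrho=a\,\chi'(\mathsf c)\,\mathbb E[\mathcal G\,G\cos\varrho G].$$
This system does not involve $j$, $q_0$ or $\varrho_*$.

As long as $t\le2$, $|a|\le10$, $|\varrho|\le r$ and $|\mu|\le2r$, we have $\|\mathcal G\|=O(r)$ and $\mu=r(1+O(S^{-2}))$. Using $r\le1/S$ and $\mathbb E[G\sin G]=e^{-1/2}$, we get
$$\dot a=1+\mathsf c+O(S^{-1}),\qquad \dot{\mathsf c}=a(1+O(S^{-1})),\qquad \frac{d\varrho}{d\mathsf c}=r\chi'(\mathsf c)\big(e^{-1/2}+O(S^{-1})\big).$$
Hence $\mathsf c$ reaches 1 before any of the four constraints becomes tight. At that moment $\varrho\in[r/2,r]$. We define $\varrho_*$ to be this value.

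For $\mathsf c\ge1$, the term $\mathcal G=\mu\sin G$ is decoupled from the other variables, and $|\mu|$ does not increase.

*Second phase: $1\le\mathsf c\le2$.* Since $\varphi$ is constant near $e_j$, the vector $m$ stays at $\varrho_*e_j$. Put $\Theta=\varsigma_j(q-q_0)/\varrho_*$. Then $g=1+\mathsf c+\varrho_*^2\chi'(\mathsf c-1)\sin\Theta$, and
$$\dot a=(1-\alpha g)g,\qquad \dot{\mathsf c}=a(1-\alpha g)\big(1+\varrho_*^2\chi''(\mathsf c-1)\sin\Theta\big),\qquad \dot\Theta=a(1-\alpha g)\chi'(\mathsf c-1)\cos\Theta.$$
Again the system does not involve $j$ or $q_0$.

Throughout both phases, $\dot{\mathsf c}\ge1/2$ and $1/2\le\dot a\le4$. So the second phase ends by time 4. The final value $\Theta_*\in(0,\pi/2)$ satisfies $\int_0^{\Theta_*}ds/\cos s=1+O(S^{-2})$, and hence $\Theta_*\ge1/2$.

When the clock reaches 2 we therefore have
$$q=q_0+\varsigma_j\varkappa,\qquad \varkappa:=\varrho_*\Theta_*\ge r/4.$$
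The time of this event, the number $\varkappa$, and the values of $a,\beta,\mu$ do not depend on $j$ or $q_0$. For $\mathsf c\ge2$, neither $m$ nor $q_0$ appears in the equations, and Step 4 shows that $\mathsf c$ stays in this range. Thus a single function $F$ satisfies
$$R(\rho_{t_*})=F(q_0+\varsigma_j\varkappa)\qquad\text{for all }j\ge1\text{ and all }q_0\ge\varkappa.\tag{11}$$

### Step 4. Amplification

We claim that there is an absolute $c_0>0$ such that
$$F(0)-F(s)\ge\tfrac1{100}\qquad\text{for all }s\ge e^{-c_0S^\gamma}.\tag{12}$$

Start the last phase from $q=s\ge0$. The set $\{q=0\}$ is invariant, so $q$ stays nonnegative. As long as $\mathsf c\ge2$, $0<\alpha\le1/42$ and $0<\beta\le1/4$, we have
$$3\le g\le21,\qquad \tfrac12\le1-\alpha g\le1,\qquad 0\le\alpha\phi\le\frac1{2\sqrt S}.$$
By (10), $\dot\beta\in[1/(4S),1/S]$, and so $\beta-\alpha\phi\ge t/(4S)$. The equations are
$$\dot a=(1-\alpha g)g+(\beta-\alpha\phi)\phi,\qquad \dot w=a\big[(1-\alpha g)\nabla g+(\beta-\alpha\phi)\nabla\phi\big].$$
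All partial derivatives of $g$ and $\phi$ are nonnegative in this region. Hence $\mathsf c$ and $q$ do not decrease, and $g/2\le\dot a\le22$. Since $t_*=S/1000$, the conditions above persist up to $t_*$.

Moreover, $a\ge\max(1,t/2)$, and $\dot{\mathsf c}\ge1/2$ until $\mathsf c=3$. For $t\ge6$ we therefore have $\chi(\mathsf c-2)=1$ and
$$\dot q\ge\frac t4\,h_2'(q)+\vartheta\,\frac{t^2}{8S}\,h_2'(\sqrt S\,q).$$

On $[t_*/8,t_*/4]$ this gives $\dot q\ge cS^{\gamma-1}q$ while $q\le S^{-1/2}$. So $q(t_*/4)\ge S^{-1/2}$ whenever $s\ge e^{-c_0S^\gamma}$ with $c_0$ small. On $[t_*/4,t_*/2]$ it gives $\dot q\ge cSq$ while $q\le4$. Thus $q\ge4$ and $g\ge12$ on $[t_*/2,t_*]$. It follows that $a(t_*)\ge3t_*$, and so $\alpha g\in[0.036,1/2]$ at time $t_*$.

If instead $s=0$, then $\phi=0$, $g\le5$ and $\dot a\le5$. So $\alpha g\le0.025+5/S$ at time $t_*$.

Up to a term independent of $s$, the risk is
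$$(1-\alpha g)^2+(1-\beta)^2+(\beta-\alpha\phi)^2.$$
By (10), the last two terms vary with $s$ by $O(S^{-1/2})$. Since $0.975^2-0.964^2>0.02$, the claim (12) follows.

### Step 5. Conclusion

Let $J=\lceil e^{-c_0S^\gamma}/(2\varkappa)\rceil$. By (12), $F(0)-F(2J\varkappa)\ge1/100$. Hence some integer $0\le l<J$ satisfies
$$F(2l\varkappa)-F((2l+2)\varkappa)\ge\frac1{100J}\ge\Gamma:=\frac1{400}\min\{1,re^{c_0S^\gamma}\}.$$
Set $q_0=(2l+1)\varkappa$. By (11), the mean-field risk takes one of two values according to the sign $\varsigma_j$, and these values differ by at least $\Gamma$.

Let $\hat R$ be the risk of the trained network under the data law of hypothesis $0$. It is the same function of the initialization and the data under every hypothesis. Let $\hat\varsigma$ be the sign for which $F(q_0+\hat\varsigma\varkappa)$ is closer to $\hat R$.

Suppose that, under hypothesis $j$, we have $|R_N(\theta^n)-R(\rho_{t_*})|<\Gamma/4$. The mean-field risk is $O(1)$, so $\|\hat f_N\|=O(1)$. Since $y^2=16$ under all hypotheses,
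$$|\hat R-R_N(\theta^n)|\le2r\|\hat f_N\|=O(r).$$
This is less than $\Gamma/4$, because $\Gamma\ge rS/400$ for large $S$. Thus $\hat\varsigma=\varsigma_j$ on this event.

By (9), there is a hypothesis $j$ under which $|R_N(\theta^n)-R(\rho_{t_*})|\ge\Gamma/4$ with probability at least $1/4$. For $T\ge T_0$, the factor $1/(20S)$ in $r$ is absorbed by the exponential. This gives
$$\Gamma/4\ge c\min\big\{1,e^{cT^\gamma}(N^{-1/2}+\sqrt{D\varepsilon})\big\},$$
and completes the proof. ∎
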